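# ALMOST-LINEAR EXPECTED TIME FOR SPLITTING-OFF AND LOCAL EDGE-CONNECTIVITY AUGMENTATION IN UNDIRECTED NETWORKS WITH POLYNOMIAL WEIGHTS

Claude

*Autonomous unpublished manuscript*

**Abstract** Two problems on an undirected network with $n$ vertices, $m$ edges and integer weights at most $W$ are studied. The first is Mader's splitting-off problem: pair up all edges at one vertex, of even degree and incident to no bridge, so that the edge-connectivity of *every* pair of other vertices is preserved. The second is to add the fewest unit edges, parallel edges being allowed, so as to meet $\ell$ *arbitrary* pairwise edge-connectivity demands, each at most $W$. We show that a constant fraction of a random batch of pairs can be split off simultaneously in expectation, and that three cut trees suffice to select these pairs. This gives exact Las Vegas algorithms for both problems that compute an expected $O(\log(nW))$ cut trees. For polynomially bounded $W$, the expected running times are $(n+m)^{1+o(1)}$ and $(n+m+\ell)^{1+o(1)}$, respectively.

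## 1. Introduction

Let $N=(V,E,c)$ be an undirected network with $n$ vertices, $m$ edges and positive integer weights, and let $\lambda(u,v)$ be the minimum weight of a cut separating $u$ and $v$. A principal reason for representing all minimum cuts compactly is the **edge-connectivity augmentation problem**: given demands $\kappa(u,v)$, add as few unit edges as possible so that $\lambda(u,v)\ge\kappa(u,v)$ for all pairs. Nagamochi and Kameda [17] name augmentation as the application of their cactus construction. A cactus tells us how to raise the global edge-connectivity by one [18]. General demands, however, involve cuts of many different weights at once.

Watanabe and Nakamura [20] solved the problem for uniform demands, and Frank [8] solved it in general. Following Cai and Sun [5], Frank joins a new vertex $s$ to the network by a minimal set of edges and then *splits off* these edges in pairs. The second step rests on Mader's theorem [15], by which the pairs can be chosen so that no $\lambda(u,v)$ decreases.

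For uniform demands, a sequence of improvements, including [10, 16, 4], led to the near-linear time algorithm of Cen, Li and Panigrahi [7]. Cen, He, Li and Panigrahi [6] obtained almost-linear time when the demand is uniform on one set of terminals and zero elsewhere. The general case has remained much slower. Gabow's algorithms [10] take $\tilde O(n^3m)$ time on weighted networks. For unit weights, Lau and Yung [13] split off a vertex in $\tilde O(m+\kappa_{\max}^2n^2)$ deterministic time or $\tilde O(m+\kappa_{\max}^3n)$ randomized time, where $\kappa_{\max}$ is the largest connectivity to be preserved. A cut tree can now be built in almost-linear time [2, 1], so a proposed pair can be tested quickly. Testing pairs one by one still takes $\Omega(n)$ cut trees, and we know of no earlier $o(nm)$ bound for either general problem, even with polynomially bounded weights.

In this paper we solve both general problems by Las Vegas algorithms that compute an expected $O(\log(nW))$ cut trees, where $W$ bounds the weights and demands (Theorems 5.3 and 6.3). For polynomially bounded $W$, the expected time is almost linear in the input size. The constants in the analysis are large, and we have not tried to reduce them.

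The algorithm of [17] may choose an arbitrary adjacent pair of vertices at each step. It relies on the fact that the minimum cuts containing a given edge form a chain [12]. We use a related fact for cuts that are within one of minimum for *some* pair of vertices (Lemma 3.2). It allows us to choose many pairs of edges blindly, split them all off, and undo the harmful ones afterwards.

Several ingredients come from earlier work. Contracting tight sets and uncrossing three sets are classical [14, 15, 9]. The abundance of admissible pairs in one fixed network was studied in [19, 13], and Lau and Yung [13] already split off random batches, whose size is limited in terms of $\kappa_{\max}$. Our additions are an abundance lemma that remains valid after many *inadmissible* splittings (Section 3), a repair procedure (Section 4), and a fast way to join $s$ to the network (Section 6). Section 5 assembles the splitting-off algorithm.

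## 2. Preliminaries

### 2.1. Cuts and Cut Trees

An edge $e$ is stored once, with its weight, but is regarded as $c(e)$ parallel unit edges. A **bridge** is a unit edge that forms a cut by itself. We write $d(X)$ for the weight of the cut $\{X,\overline X\}$, and $d(X,Y)$ for the weight between disjoint sets $X$ and $Y$. A singleton $\{v\}$ may be written as $v$. The following standard relations are verified edge by edge:

$$d(X)+d(Y)\ge d(X\cap Y)+d(X\cup Y),\tag{2.1}$$

$$d(X)+d(Y)=d(X-Y)+d(Y-X)+2d(X\cap Y,\overline{X\cup Y}),\tag{2.2}$$

$$\sum_{i=1}^3 d(X_i)\ge\sum_{i=1}^3 d\Big(X_i-\bigcup_{j\ne i}X_j\Big)+d(I)+2d(I,\overline{X_1\cup X_2\cup X_3}),\tag{2.3}$$

where $I=X_1\cap X_2\cap X_3$. By (2.1), the $u$-sides of the minimum $uv$-cuts are closed under intersection, so there is a unique smallest one.

Given a symmetric demand function $\kappa\ge0$ on $V$, let $R_\kappa(X)=\max\{\kappa(u,v)\mid u\in X,\ v\in V-X\}$, with $R_\kappa(\emptyset)=R_\kappa(V)=0$. It is known [8] that all $X,Y\subseteq V$ satisfy

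$$R_\kappa(X)+R_\kappa(Y)\le\max\{R_\kappa(X\cap Y)+R_\kappa(X\cup Y),\ R_\kappa(X-Y)+R_\kappa(Y-X)\}.\tag{2.4}$$

A **cut tree** [11] is a tree $T$ on the vertex set in which each edge $uv$ has weight $\lambda(u,v)$, and the two components of $T-uv$ form a minimum $uv$-cut. For any two vertices, a lightest edge on the tree path between them gives a minimum cut separating them.

**Theorem 2.1** [1] *A cut tree of a network with polynomially bounded integer weights can be computed deterministically in $(n+m)^{1+o(1)}$ time.* □

### 2.2. Splitting Off

From here through Section 5, the vertex set of $N$ is $V\cup s$ with $s\notin V$, and $n\ge|V|+1$. The unit edges at $s$ are called **stubs**. A stub **lies in** $X\subseteq V$ if its other end is in $X$. Let $g(X)$ be the number of such stubs, and put $\Delta=g(V)$. Then

$$d(V-X)=d(X)+\Delta-2g(X)\qquad(X\subseteq V).\tag{2.5}$$

A **pairing** $F$ is a set of disjoint pairs of stubs. It is **complete** if it uses all stubs. Pairs with the same ends are stored together, with a multiplicity. The network $N_F$ is obtained by replacing each pair $\{su,sv\}\in F$ with a unit edge $uv$, discarding loops. We write $d_F$ and $\lambda_F$ for its cut weights and connectivities. If $F[X]$ is the number of pairs with both stubs in $X\subseteq V$, then

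$$d_F(X)=d(X)-2F[X].$$

We call $F$ **admissible** if $\lambda_F(u,v)=\lambda(u,v)$ for all $u,v\in V$. We assume throughout that

$$\Delta\text{ is even and no stub is a bridge.}\tag{2.6}$$

**Theorem 2.2** [15, 9] *Under* (2.6), *there is a complete admissible pairing.* □

**Lemma 2.3** *For any pairing $F$, at most $|F|$ stubs of $N_F$ are bridges. If $F$ is admissible, then $N_F$ satisfies* (2.6).

**Proof:** A stub of $N_F$ is a bridge exactly when it is the only stub in its component of $N_F-s$. By (2.6), this component contains the ends of some pair of $F$. There are at most $|F|$ such components.

If a stub $su$ is a bridge of $N_F$, then by parity there is another stub $sv$, and $\lambda_F(u,v)\le1$. In $N$ we have $\lambda(u,v)\ge\min\{\lambda(u,s),\lambda(s,v)\}\ge2$. Hence $F$ is not admissible. □

### 2.3. Rooted Networks

We say that $N$ is **rooted** at $r\in V$ if $\lambda(v,r)=d(v)$ for every $v\in U=V-r$. We then write $w(v)=d(v)$. Since $\lambda(u,v)=\min\{w(u),w(v)\}$ for $u,v\in U$, a pairing $F$ is admissible if and only if $\lambda_F(v,r)=w(v)$ for all $v\in U$. In that case $N_F$ is again rooted at $r$, with the same $w$.

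The next lemma performs the contraction of tight sets of [15, 9] with one cut tree.

**Lemma 2.4** *Let $T$ be a cut tree of $N$, and let $sr$ be a heaviest edge of $T$ at $s$. Let $N^\circ$ be obtained from $N$ by contracting each component of $T-\{r,s\}$ to a vertex. Then $N^\circ$ is rooted at $r$ and satisfies* (2.6). *Every pairing admissible in $N^\circ$ is admissible in $N$.*

**Proof:** See Appendix 1. □

In Sections 3 and 4, and in Sections 5.1 and 5.2, $N$ is rooted at $r$.

## 3. Dangerous Sets

This section studies the cuts that obstruct a pair of stubs after some other pairs, not necessarily admissible, have been split off.

### 3.1. Dangerous Sets Containing a Given Stub

A set $X$ with $\emptyset\ne X\subsetneq V$ has **type** 0 if $r\notin X$, and type 1 otherwise. Let $X^*$ be the side of its cut that does not contain $r$. Thus $X^*=X$ for type 0, and $X^*=(V\cup s)-X$ for type 1. In both cases $X^*$ meets $U$.

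**Definition 3.1** *A* **state** *is a triple $(F',w',\tau)$ consisting of a pairing $F'$, an integer function $w'\le w$ on $U$, and $\tau\in\{0,1\}$, such that*

$$\sigma'(X)=d_{F'}(X)-\max\{w'(v)\mid v\in X^*\cap U\}$$

*is nonnegative for every set of type $0$ or $\tau$. A set of type $\tau$ is* **tight** *if $\sigma'(X)=0$, and* **dangerous** *if $\sigma'(X)\le1$.* □

Fix a state. In this subsection, stubs and bridges are those of $N_{F'}$. Order $U$ linearly so that $w'$ is nondecreasing, and call the last vertex of $X^*\cap U$ the **center** of $X$. Two sets $X,Y$ of type $\tau$ are **linked** if the earlier of their centers (or their common center) belongs to $X^*\cap Y^*$. If they are not linked, their centers belong to $X^*-Y^*$ and $Y^*-X^*$, respectively.

**Lemma 3.1** *The following hold for sets of type $\tau$.*

(i) *If $X$ and $Y$ are linked, then $X\cap Y$ and $X\cup Y$ have type $\tau$, their centers are those of $X$ and $Y$ in some order, and*
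$$\sigma'(X\cap Y)+\sigma'(X\cup Y)\le\sigma'(X)+\sigma'(Y).$$

(ii) *If $X$ and $Y$ are not linked and share $j$ stubs, then $\sigma'(X)+\sigma'(Y)\ge2j$.*

(iii) *Among three dangerous sets sharing a stub that is not a bridge, some two are linked.*

(iv) *The union of $j$ pairwise linked dangerous sets has type $\tau$ and has $\sigma'\le j$.*

**Proof:** (i) The last vertex of $U$ in $X^*\cap Y^*$ is the earlier center, and the last in $X^*\cup Y^*$ is the later one. Apply (2.1) to $X^*$ and $Y^*$.

(ii) The sets $X^*-Y^*$ and $Y^*-X^*$ avoid both $r$ and $s$, so they have type 0. Each has cut weight at least the $w'$-value of the center it contains. For either type, a common stub joins $X^*\cap Y^*$ to $\overline{X^*\cup Y^*}$. Apply (2.2).

(iii) Suppose that no two of $X_1,X_2,X_3$ are linked, and apply (2.3) to $X_1^*,X_2^*,X_3^*$. The three differences have type 0 and contain the respective centers. The common stub contributes 2 to the last term. It also leaves $I$ and is not a bridge, so $d_{F'}(I)\ge2$. Thus $\sum_i\sigma'(X_i)\ge4$, a contradiction.

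(iv) Start with a set whose center is latest if $\tau=0$, and earliest if $\tau=1$. Add the other sets one at a time. The growing union keeps this center and is linked with each set still to be added. Apply (i) and $\sigma'\ge0$. □

Two distinct stubs are **blocked** if neither is a bridge and they lie in a common dangerous set. One stub may be blocked with almost all others, through many different sets. Nevertheless, each blocked pair can be charged to one of its two stubs as follows.

**Lemma 3.2** *To each stub $b$ that is not a bridge, one can assign a family $\mathcal D(b)$ of at most three dangerous sets containing $b$, with the following property. If $a$ and $b$ are blocked, then $a$ lies in a member of $\mathcal D(b)$, or $b$ lies in a member of $\mathcal D(a)$.*

**Proof:** By Lemma 3.1(ii) and (i), the union of two tight sets containing $b$ is tight. If some tight set contains $b$, put the largest one into $\mathcal D(b)$.

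Call an inclusionwise maximal dangerous set $X$ containing $b$ **loose at $b$** if no tight set containing $b$ has the same center as $X$. Suppose that two distinct sets $X,Y$ loose at $b$ are linked. Then $X\cap Y$ contains $b$ and has the center of one of them, so $\sigma'(X\cap Y)\ge1$. By Lemma 3.1(i), $X\cup Y$ is dangerous, contradicting maximality. Hence, by Lemma 3.1(iii), at most two sets are loose at $b$. Put them into $\mathcal D(b)$.

Let $a$ and $b$ be blocked, and let $X$ be a maximal dangerous set containing both. If $X$ is loose at either stub, we are done. Otherwise $a$ and $b$ lie in two tight sets with the same center. These sets are linked, so their union is tight. Thus $a$ lies in the largest tight set containing $b$. □

### 3.2. Pairs That Are Rarely Blocked

Our algorithm will test each pair in two different states. We therefore need one collection of pairs that is mostly unblocked in *every* state close to $N$.

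Let $R=R_\kappa$, where $\kappa(v,r)=w(v)$ for $v\in U$ and all other demands are zero. Put $\sigma(X)=d(X)-R(X)$ for $X\subseteq V$, so that $\sigma\ge0$. From (2.5) and $\sigma(V-X)\ge0$ we get

$$\sigma(X)\ge2g(X)-\Delta.\tag{3.1}$$

From (2.1), (2.2) and (2.4) we get

$$\sigma(X)+\sigma(Y)<2g(X\cap Y)\ \Longrightarrow\ \sigma(X\cup Y)\le\sigma(X)+\sigma(Y).\tag{3.2}$$

Finally, $w'\le w$ implies that, in every state,

$$\sigma(X)\le\sigma'(X)+2|F'|.\tag{3.3}$$

**Lemma 3.3** *Let $\Delta\ge10^8$ and $k=\lfloor10^{-8}\Delta\rfloor$. There are sets $A,B$ of stubs of $N$, each of size at least $\Delta/72$, such that in every state with $|F'|<k$, at most $|A||B|/4$ of the pairs in $A\times B$ are blocked.*

**Proof:** Put $t=2k$. By (3.3), every dangerous set of such a state has $\sigma\le t$. Choose sets $Q_1,\dots,Q_h\subseteq V$ successively, for as long as possible, so that

$$\sigma(Q_i)\le t\quad\text{and}\quad g\big(Q_i-(Q_1\cup\dots\cup Q_{i-1})\big)>\Delta/72.$$

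Then $h<72$. Let $L$ be the set of stubs lying in no $Q_i$.

**Case 1:** $|L|\ge\Delta/3$. Take $A=B=L$. Since no further set can be chosen, a dangerous set contains at most $\Delta/72\le|L|/24$ stubs of $L$. By Lemma 3.2, at most $2\cdot|L|\cdot3\cdot|L|/24=|L|^2/4$ ordered pairs are blocked.

**Case 2:** $|L|<\Delta/3$. Suppose that, for every $i$, some $H_i\supseteq Q_1\cup Q_i$ has $\sigma(H_i)\le6t$. All these sets contain $Q_1$, and $6ht<\Delta/36<2g(Q_1)$. Repeated use of (3.2) gives $\sigma(\bigcup_iH_i)\le6ht$. But this union contains more than $2\Delta/3$ stubs, so (3.1) gives $\sigma(\bigcup_iH_i)>\Delta/3$, a contradiction. Therefore, for $P=Q_1$ and some $Q=Q_i$,

$$\text{no set }H\text{ with }P\cup Q\subseteq H\subseteq V\text{ has }\sigma(H)\le6t.\tag{3.4}$$

Let $A$ and $B$ be the sets of stubs lying in $P$ and $Q$, respectively.

Fix a state with $|F'|<k$, and put $\eta=1/32$. Call a stub $b\in B$ of $N_{F'}$ **exceptional** if it lies in a dangerous set $D_b$ that contains at least $\eta|A|$ stubs of $A$ not used by $F'$. We claim that fewer than $\eta|B|$ stubs of $B$ are exceptional.

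Assume otherwise. Each $D_b$ contains at least $\eta^2|A|^2/2$ ordered pairs of distinct unused stubs of $A$. Hence one such pair lies in $D_b$ for at least

$$\eta^3|B|/2\ \ge\ \Delta/4718592\ \ge\ 3t$$

exceptional stubs $b$. Take $3t$ of these stubs, and let $D$ be the union of their sets $D_b$. These sets share two stubs, so they are pairwise linked by Lemma 3.1(ii). Lemma 3.1(iv) and (3.3) give $\sigma(D)\le4t$.

Since $g(D\cap Q)\ge3t$, (3.2) gives $\sigma(D\cup Q)\le5t$. Since $g(D\cap P)\ge\eta|A|>3t$, it then gives $\sigma(D\cup Q\cup P)\le6t$. This contradicts (3.4) and proves the claim.

Define the exceptional stubs of $A$ symmetrically. There are likewise fewer than $\eta|A|$ of them. At most $2\eta|A||B|$ pairs have an exceptional member. By Lemma 3.2, at most $6\eta|A||B|$ of the other pairs are blocked. The total is at most $8\eta|A||B|=|A||B|/4$. □

## 4. Repairing a Pairing

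### 4.1. The Repair Procedure

The following procedure extracts an admissible subset from an arbitrary pairing. A pair lies in a set if both of its stubs do.

**Procedure REPAIR** {Input: a pairing $F$. Output: an admissible subset of $F$.}

1. For each $v\in U$, let $X_v$ be the smallest set minimizing $d_F(X)$ subject to $v\in X\subseteq U$. Delete from $F$ every pair lying in some $X_v$, and call the result $F_1$.
2. If $F_1$ is admissible, return it. Otherwise choose $v\in U$ maximizing $w(v)-\lambda_{F_1}(v,r)$, and let $Z$ be the smallest $r$-side of a minimum $vr$-cut of $N_{F_1}$. Delete from $F_1$ every pair lying in $Z$, and return the result.

**Lemma 4.1** *REPAIR returns an admissible pairing. It can be carried out with three cut tree computations.*

**Proof:** Let $v\in X\subseteq U$. Since $d_F(X\cup X_v)\ge d_F(X_v)$, (2.1) gives $d_F(X)\ge d_F(X\cap X_v)$. Step 1 deletes all pairs lying in $X\cap X_v$, so

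$$d_{F_1}(X)\ge d_F(X\cap X_v)+2F[X\cap X_v]=d(X\cap X_v)\ge w(v).\tag{4.1}$$

For a set $Y\subseteq U\cup s$ meeting $U$, put $\delta(Y)=\max_{u\in Y\cap U}w(u)-d_{F_1}(Y)$. By (4.1), $\delta(Y)>0$ implies $s\in Y$. Suppose that $F_1$ is not admissible, and let $v$ and $Z$ be as in step 2. The set $Y_0=\overline Z$ maximizes $\delta$, and $\delta(Y_0)=w(v)-d_{F_1}(Y_0)>0$. In particular, $Z\subseteq V$.

Consider any $Y$ with $\delta(Y)=w(u)-d_{F_1}(Y)>0$, where $u\in Y$. Suppose that $v\notin Y$ and $u\notin Y_0$. Both $Y_0-Y$ and $Y-Y_0$ avoid $s$, so (2.2) and (4.1) give

$$d_{F_1}(Y_0)+d_{F_1}(Y)\ge w(v)+w(u),$$

a contradiction. Hence $Y\cap Y_0$ contains $u$ or $v$, while $Y\cup Y_0$ contains both. By (2.1),

$$\delta(Y\cap Y_0)+\delta(Y\cup Y_0)\ge\delta(Y)+\delta(Y_0),$$

and therefore $\delta(Y\cup Y_0)\ge\delta(Y)$.

The complement of $Y\cup Y_0$ is $Z-Y$, and this cut meets its demand in $N$. Thus $\delta(Y\cup Y_0)\le2F_1[Z-Y]$. Step 2 increases the weight of the cut $Y$ by exactly $2F_1[Z-Y]$, which is at least $\delta(Y)$. So the output is admissible.

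For step 1, identify $s$ with $r$ in $N_F$, multiply all weights by $n$, and add a unit edge from each vertex of $U$ to $r$. A set $X\subseteq U$ now has cut weight $nd_F(X)+|X|$, so $X_v$ is the unique minimum $vr$-cut. In a cut tree $T$ of this network, each component of $T-r$ is one of the sets $X_v$, and each $X_v$ is contained in a component. We therefore delete the pairs that lie in one component.

A second cut tree gives all values $\lambda_{F_1}(v,r)$. A third gives $Z$, after the same scaling and the addition of a unit edge from every other vertex to $v$. □

### 4.2. Survival of a Pair

Whether a pair survives can be guaranteed in terms of the other pairs alone. Let $F_0$ be a pairing, and let $F_0'$ be the result of step 1 applied to $F_0$. For $v\in U$, define

$$w_0(v)=\min\{d_{F_0}(X)\mid v\in X\subseteq U\},\qquad w_1(v)=\lambda_{F_0'}(v,r).$$

By these definitions, $\mathcal S_0=(F_0,w_0,0)$ and $\mathcal S_1=(F_0',w_1,1)$ are states.

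**Lemma 4.2** *Let $e$ be a pair of stubs not used by $F_0$ that lies in no dangerous set of $\mathcal S_0$ or $\mathcal S_1$. Then REPAIR, applied to $F=F_0\cup\{e\}$, does not delete $e$.*

**Proof:** Let $X_v^0$ and $X_v$ be the sets of step 1 for $F_0$ and $F$, respectively. The set $X_v^0$ is dangerous in $\mathcal S_0$, so it does not contain $e$, and $d_F(X_v^0)=w_0(v)$. Every $X$ with $v\in X\subseteq U$ has $d_F(X)\ge w_0(v)$, because $d_{F_0}(X)\ge w_0(v)+2$ if $X$ contains $e$. Hence $X_v\subseteq X_v^0$.

It follows that $X_v$ does not contain $e$. So $X_v$ is also a minimizer for $F_0$, and $X_v=X_v^0$. Step 1 therefore produces $F_1=F_0'\cup\{e\}$.

Suppose that step 2 deletes $e$, with the choices $v$ and $Z$. Since $Z$ is not dangerous in $\mathcal S_1$, we have $d_{F_1}(Z)=d_{F_0'}(Z)-2\ge w_1(v)$. Splitting never increases a cut, so

$$\lambda_{F_1}(v,r)=w_1(v)<w(v).$$

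Let $Z_0$ be the $r$-side of a minimum $vr$-cut of $N_{F_0'}$. By (4.1) applied to $F_0'$, we have $s\notin Z_0$, so $Z_0$ is dangerous in $\mathcal S_1$. It is also a minimum $vr$-cut of $N_{F_1}$, whence $Z\subseteq Z_0$. Thus $e$ lies in $Z_0$, a contradiction. □

## 5. Splitting Off All Edges

We now give two ways of choosing the input to REPAIR. A deterministic choice is used when $\Delta$ is large, since it creates few distinct edges. A random choice is used once the stubs can be listed individually.

### 5.1. Large Degree

**Lemma 5.1** *If $\Delta\ge100n$, then an admissible pairing with at least $\Delta/100$ pairs, forming $O(n)$ distinct new edges, can be found with four cut tree computations.*

**Proof:** For $X\subseteq U$, put $f(X)=d(X)-g(X)/4$. Then $4f$ is the cut function obtained by giving weight 3 to each stub and weight 4 to every other unit edge, and then identifying $s$ with $r$. Compute a cut tree $T$ of this network, and call the components of $T-r$ **blocks**.

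Each block $P$ has a vertex $y$ such that $P$ minimizes $f(X)$ over $y\in X\subseteq U$. By (2.5),

$$d(P)-g(P)/4\le w(y)\le d(V-P)=d(P)+\Delta-2g(P),$$

so $g(P)\le4\Delta/7$. Moreover, $f(X\cup P)\ge f(P)$ and (2.1) give

$$d(X)\ge d(X\cap P)+g(X-P)/4\qquad(X\subseteq U).\tag{5.1}$$

Select $\lfloor g(v)/8\rfloor$ stubs at each $v\in V$, and discard one if the total is odd. The number $2k$ of selected stubs satisfies $\Delta/8-n\le2k\le\Delta/8$. List them so that those of each vertex, and those of each block, are consecutive. Pair the $i$-th with the $(k+i)$-th for $1\le i\le k$. This forms $O(n)$ distinct edges, whose multiplicities are obtained in one scan of the vertices.

Drop the pairs lying in a single block, and call the result $F$. A block has at most $\Delta/14$ selected stubs, and at most one block has more than $k$. So at most $\Delta/14-k$ pairs are dropped, and $|F|\ge2k-\Delta/14$.

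Apply REPAIR to $F$. Let $v\in X\subseteq U$, and let $P$ be the block of $v$. Every pair lying in $X$ has a stub in $X-P$, so $F[X]\le g(X-P)/8$. By (5.1), $d_F(X)\ge d(X\cap P)\ge w(v)$. Thus $X_v=\{v\}$, and step 1 deletes nothing.

If step 2 uses $v$ and $Z$, then

$$d(Z)-2F[Z]<w(v)\le d(V-Z)=d(Z)+\Delta-2g(Z).$$

Since $g(Z)\ge16F[Z]$, this gives $F[Z]<\Delta/30$. The output therefore has at least

$$\Delta/8-n-\Delta/14-\Delta/30\ge\Delta/100$$

pairs. □

### 5.2. Random Pairings

**Lemma 5.2** *Let $\Delta\ge10^8$ and $k=\lfloor10^{-8}\Delta\rfloor$. Draw a uniformly random sequence of $2k$ distinct stubs, and let $F$ pair the first with the second, the third with the fourth, and so on. The expected number of pairs returned by REPAIR is at least $k/144^2$.*

**Proof:** Fix one of the $k$ pairs, and condition on the set $F_0$ of the others. This determines $\mathcal S_0$ and $\mathcal S_1$. The fixed pair is uniform among the ordered pairs of distinct stubs not used by $F_0$.

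Take $A$ and $B$ from Lemma 3.3. By Lemma 2.3, at most $4(k-1)$ stubs are used by $F_0$ or are bridges of $N_{F_0}$ or $N_{F_0'}$. The fraction of $A\times B$ that involves such a stub, or has two equal members, is at most $8k/(\Delta/72)<1/4$. At most one quarter of $A\times B$ is blocked in $\mathcal S_0$, and at most one quarter in $\mathcal S_1$.

Hence at least $|A||B|/4\ge\Delta^2/144^2$ ordered pairs satisfy the hypothesis of Lemma 4.2. The fixed pair survives with probability at least $1/144^2$. Summing over the $k$ pairs proves the lemma. □

### 5.3. Complete Algorithm

```
Algorithm SPLIT {Input: a network N and a vertex s satisfying (2.6).
                 Output: a complete admissible pairing.}
begin
  Replace N by the rooted network of Lemma 2.4;
  while Δ > 0 do
    begin
      if Δ ≥ 100n then compute F by Lemma 5.1
      else if Δ ≥ 10^8 then F := REPAIR(the random pairing of Lemma 5.2)
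      else let F consist of one admissible pair, found by testing all pairs;
      Record F;  N := N_F
    end;
  Assign the recorded pairs to the stubs of the original network
end.
```

**Theorem 5.3** *Let $N$ have $n$ vertices, $m$ edges and positive integer weights at most $W$. Let $s$ have even degree and be incident to no bridge. Algorithm SPLIT always returns a complete admissible pairing, which forms $O(n\log(nW))$ distinct new edges. It computes an expected $O(\log(nW))$ cut trees, on networks with at most $n$ vertices, $O(m+n\log(nW))$ edges and integer weights at most $n^{O(1)}W$. If $W=n^{O(1)}$, its expected running time is $(n+m)^{1+o(1)}$.*

**Proof:** Every recorded pairing is admissible. Hence the current network remains rooted and, by Lemma 2.3, satisfies (2.6). Theorem 2.2 guarantees the pair needed in the third branch. By Lemma 2.4, the output is admissible in the original network.

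Initially $\Delta\le nW$. By Lemma 5.1, the first branch is executed $O(\log(nW))$ times, and each execution creates $O(n)$ edges. The other branches together create fewer than $50n$ edges.

By Lemma 5.2, an execution of the second branch multiplies $\Delta$ in expectation by at most $1-\alpha$, for an absolute constant $\alpha>0$. The probability that this branch is executed more than $j$ times is therefore at most $100n(1-\alpha)^j$. So the expected number of executions is $O(\log n)$. The third branch needs a bounded total number of tests, each using one cut tree.

The stubs at a contracted vertex are interchangeable. They can be assigned to their original ends in one scan, which increases the number of distinct edges by $O(n)$. The work outside the cut tree computations is near-linear per iteration. Theorem 2.1 gives the time bound. □

## 6. Local Edge-Connectivity Augmentation

We return to a network $N=(V,E,c)$ without a special vertex. The positive demands $\kappa(u,v)$ are integers, given as a list of length $\ell$. A new unit edge may join any two vertices and may be used any number of times. The output lists the new edges with multiplicities.

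### 6.1. Computing a Minimum Cover

Put $q(X)=R_\kappa(X)-d(X)$. A **cover** is a nonnegative integer vector $x$ on $V$ such that $x(X)=\sum_{v\in X}x(v)\ge q(X)$ for all $X\subseteq V$. The degree vector of the new edges in any feasible augmentation is a cover.

Frank [8] finds a minimum cover by treating one vertex at a time. The following lemma lets us treat many vertices at once. It is related to the subtree property of solid sets in [3].

**Lemma 6.1** *Let $T$ be a cut tree of $N$. If $q(X)>0$, then some $X'\subseteq X$ is connected in $T$ and has $q(X')\ge q(X)$.*

**Proof:** Choose $u\in X$ and $v\notin X$ with $\kappa(u,v)=R_\kappa(X)$. Let $X'$ be the smallest minimizer of $d$ subject to $u\in X'\subseteq X$. Then $q(X')\ge q(X)$.

Root $T$ at $u$. Let $y\notin X'$, and let $Y$ consist of $y$ and its descendants. The set $Y-X'$ separates $y$ from its parent, so $d(Y-X')\ge d(Y)$. By (2.2), $d(X'-Y)\le d(X')$. The choice of $X'$ forces $X'\cap Y=\emptyset$. Thus $X'$ contains all ancestors of each of its vertices. □

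Recall that every tree has a **centroid**, a vertex whose removal leaves components of at most half its size.

```
Procedure COVER(C) {Input: a set C connected in T. Output: x(v) for v in C.}
begin
  Let z be a centroid of the subtree of T on C;
  for each component C' of this subtree minus z do COVER(C');
  x(z) := max{ q(X) - x(X - z) | X ⊆ C }
end.
```

**Lemma 6.2** *COVER$(V)$ computes a cover with minimum $x(V)$, using $O(\log n)$ cut trees on networks with $O(n)$ vertices and $O(n+m)$ edges.*

**Proof:** Taking $X=\emptyset$ shows that $x(z)\ge0$. We prove by induction that $x(X)\ge q(X)$ for all $X\subseteq C$ after COVER$(C)$. If $z\in X$, this follows from the definition of $x(z)$. If $z\notin X$ and $q(X)>0$, the set $X'$ of Lemma 6.1 is contained in one component $C'$. Then $x(X)\ge x(X')\ge q(X')\ge q(X)$. Hence $x$ is a cover.

Call $X$ **exact** if $x(X)=q(X)$. If $x(z)>0$, a set attaining the maximum must contain $z$, since all subsets of $C-z$ are already covered. That set is exact. So every vertex with $x(z)>0$ belongs to an exact set.

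Optimality now follows as in [8]. Choose a family of exact sets covering the support of $x$, with the least total size. Suppose that two members $X,Y$ intersect. By (2.1), (2.2) and (2.4), either $X\cup Y$ is exact, or $X-Y$ and $Y-X$ are exact and $x(X\cap Y)=0$. Either alternative gives a smaller total size. The members are therefore disjoint, and any cover has total at least $\sum q(X)=x(V)$, where the sum is over the family.

To compute $x(z)$, contract $V-C$ to one vertex $o$, which is a new isolated vertex if $C=V$. Add an edge of weight $x(v)$ from each $v\in C-z$ to $o$. In the resulting network $N_C$, a set $X\subseteq C$ has cut weight $d(X)+x(X-z)$. Consequently,

$$x(z)=\max\Big\{0,\ \max_{u,v}\big(\kappa(u,v)-\lambda(u,v;N_C)\big)\Big\}.$$

Here the inner maximum is over the demands with an end in $C$, and an end outside $C$ is read as $o$. These values are path minima in a cut tree of $N_C$.

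The recursion has depth $O(\log n)$, and we process its levels from the deepest upward. The sets $C$ of one level are disjoint, so each edge or demand occurs in at most two networks $N_C$. One cut tree of their disjoint union serves the whole level. □

### 6.2. Complete Algorithm

**Theorem 6.3** *Let $N$ be an undirected network with $n$ vertices and $m$ edges, and let $\ell$ pairwise demands be given. Suppose that all weights and demands are positive integers at most $W$. A minimum multiset of unit edges whose addition meets all demands can be found by a Las Vegas algorithm that computes an expected $O(\log(nW))$ cut trees, on networks with $O(n)$ vertices and $O(m+n\log(nW))$ edges. If $W=n^{O(1)}$, the expected running time is $(n+m+\ell)^{1+o(1)}$.*

**Proof:** Call a component of $N$ **active** if it contains an end of an unmet demand of value at least 2. Assume first that every component is active. This holds, for example, when $N$ is connected and some demand is unmet.

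Compute a minimum cover $x$ by Lemma 6.2. Its entries are at most $W$. We claim that $x(C)\ge2$ for every component $C$. Take an unmet demand of value at least 2 with an end in $C$. If its other end is outside $C$, then $q(C)\ge2$. Otherwise a minimum cut between its ends divides $C$ into two sets, each with $q\ge1$. This proves the claim.

Add a vertex $s$ with $x(v)$ stubs at each $v$, and one more stub if $x(V)$ is odd. The new network is connected and satisfies (2.6). Since $x$ is a cover, it meets all demands. By Theorem 5.3, SPLIT replaces the stubs with at most $\lceil x(V)/2\rceil$ unit edges on $V$, and the result is connected and meets all demands. No augmentation uses fewer edges, since its degree vector is a cover.

Appendix 2 reduces the general case to this one. The bounds follow from Lemma 6.2 and Theorems 2.1 and 5.3. □

Randomness is used only in Lemma 5.2. Whether the same time bounds can be attained deterministically is left open.

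## Appendix 1. Proof of Lemma 2.4

Let $Y_1,\dots,Y_p$ be the components of $T-\{r,s\}$, and let $y_i\in Y_i$ be the vertex adjacent in $T$ to $r$ or $s$. By the choice of $r$, the first edge of the tree path from $y_i$ to $r$ is a lightest edge of that path. Hence $Y_i$ is a minimum $y_ir$-cut, and $N^\circ$ is rooted at $r$. Contraction preserves (2.6).

Let $F$ be admissible in $N^\circ$. Then $d_F(Y_i)=d(Y_i)$, so no pair lies in $Y_i$. Thus $d_F$ and $d$ agree on all subsets of $Y_i$.

For any $X\subseteq V\cup s$ with $y_i\notin X$, the set $Y_i-X$ separates $y_i$ from $r$. Therefore $d_F(Y_i-X)\ge d_F(Y_i)$, and (2.2) gives $d_F(X-Y_i)\le d_F(X)$. In other words, moving all of $Y_i$ to the side of $y_i$ never increases a cut of $N_F$. Doing this for every $i$ produces a cut of $N^\circ_F$. It follows that each $Y_i$ is a minimum $y_ir$-cut of $N_F$, and $\lambda_F(y_i,r)=\lambda(y_i,r)$.

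Next let $X\subseteq V\cup s$ separate two vertices $u,v\in Y_i$, where we may assume $r\notin X$. Since $d_F(X\cup Y_i)\ge d_F(Y_i)$, (2.1) gives

$$d_F(X)\ge d_F(X\cap Y_i)=d(X\cap Y_i)\ge\lambda(u,v).$$

Let $T'$ be the tree on $V$ obtained from $T$ by contracting $sr$ into $r$. We have shown that the ends of each edge of $T'$ have connectivity in $N_F$ at least the weight of that edge. For any $u,v\in V$, every edge on their path in $T'$ is also on their path in $T$, and so has weight at least $\lambda(u,v)$. Any $uv$-cut separates the ends of one of these edges. Hence $\lambda_F(u,v)\ge\lambda(u,v)$. □

## Appendix 2. Inactive Components

The following reduction is a form of Frank's treatment of marginal components [8].

Let $N_1$ be the union of the active components, which are identified by one cut tree. Give $N_1$ the unmet demands of value at least 2, and let $\mu$ be its optimum, with $\mu=0$ if $N_1$ is empty. Section 6.2 finds a solution of size $\mu$ that also makes $N_1$ connected.

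A **class** is a connected component of the graph formed by $E$ and all demand pairs. Let $j$ be the number of inactive components of $N$, and let $j_0$ be the number of classes containing no active component. We show that the optimum for $N$ is $\mu+j-j_0$.

In a class containing an active component, join each inactive component to $N_1$ by one edge. In every other class, join its components in a path. This uses $j-j_0$ edges. Together with the solution for $N_1$, it connects every class. Hence the demands of value 1 are met, and so are all others.

Conversely, let $F$ be any feasible augmentation of $N$. Shrink each inactive component to a vertex, and also shrink $N_1$, if nonempty, to a vertex. Let $J\subseteq F$ be a spanning forest of the graph that $F$ forms on these vertices. Since $N+F$ connects every class, $|J|\ge j-j_0$.

Now start again from $N+F$, shrink only the inactive components, and contract the edges of $J$. No two vertices of $N_1$ are identified, because $J$ is a forest after $N_1$ is shrunk. Every resulting vertex that contains no vertex of $N_1$ is isolated. Contraction does not reduce connectivity, so $F-J$ yields a feasible augmentation of $N_1$. Thus $|F|\ge\mu+j-j_0$. □

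## References

[1] A. Abboud, R. Kyng, J. Li, D. Panigrahi, M. Probst Gutenberg, T. Saranurak, W. Yuan and W. Yuan: "Deterministic almost-linear-time Gomory–Hu trees," *Proc. 66th IEEE Symp. Found. Comp. Sci.* (2025).

[2] A. Abboud, J. Li, D. Panigrahi and T. Saranurak: "All-pairs max-flow is no harder than single-pair max-flow: Gomory–Hu trees in almost-linear time," *Proc. 64th IEEE Symp. Found. Comp. Sci.* (2023).

[3] M. Bárász, J. Becker and A. Frank: "An algorithm for source location in directed graphs," *Operations Research Letters* 33 (2005).

[4] A.A. Benczúr and D.R. Karger: "Augmenting undirected edge connectivity in $\tilde O(n^2)$ time," *J. Algorithms* 37 (2000).

[5] G.-R. Cai and Y.-G. Sun: "The minimum augmentation of any graph to a $k$-edge-connected graph," *Networks* 19 (1989).

[6] R. Cen, W. He, J. Li and D. Panigrahi: "Steiner connectivity augmentation and splitting-off in poly-logarithmic maximum flows," *Proc. ACM-SIAM Symp. on Discrete Algorithms* (2023).

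[7] R. Cen, J. Li and D. Panigrahi: "Edge connectivity augmentation in near-linear time," *Proc. 54th ACM Symp. Theory of Computing* (2022).

[8] A. Frank: "Augmenting graphs to meet edge-connectivity requirements," *SIAM J. Discrete Mathematics* 5 (1992).

[9] A. Frank: "On a theorem of Mader," *Discrete Mathematics* 101 (1992).

[10] H.N. Gabow: "Efficient splitting off algorithms for graphs," *Proc. 26th ACM Symp. Theory of Computing* (1994).

[11] R.E. Gomory and T.C. Hu: "Multi-terminal network flows," *J. SIAM* 9 (1961).

[12] A.V. Karzanov and E.A. Timofeev: "Efficient algorithm for finding all minimal edge cuts of a nonoriented graph," *Cybernetics* 22 (1986).

[13] L.C. Lau and C.K. Yung: "Efficient edge splitting-off algorithms maintaining all-pairs edge-connectivities," *SIAM J. Computing* 42 (2013).

[14] L. Lovász: *Combinatorial Problems and Exercises*, North-Holland, Amsterdam, 1979.

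[15] W. Mader: "A reduction method for edge-connectivity in graphs," *Annals of Discrete Mathematics* 3 (1978).

[16] H. Nagamochi and T. Ibaraki: "Deterministic $\tilde O(nm)$ time edge-splitting in undirected graphs," *J. Combinatorial Optimization* 1 (1997).

[17] H. Nagamochi and T. Kameda: "Constructing cactus representation for all minimum cuts in an undirected network," *J. Operations Research Society of Japan* 39 (1996).

[18] D. Naor, D. Gusfield and C. Martel: "A fast algorithm for optimally increasing the edge connectivity," *Proc. 31st IEEE Symp. Found. Comp. Sci.* (1990).

[19] Z. Szigeti: "Edge-splittings preserving local edge-connectivity of graphs," *Discrete Applied Mathematics* 156 (2008).

[20] T. Watanabe and A. Nakamura: "Edge-connectivity augmentation problems," *J. Computer and System Sciences* 35 (1987).
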